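\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\op}[1]{\mathrm{#1}}
\newcommand{\SGen}{\op{SGen}}
\newcommand{\EGen}{\op{EGen}}
\newcommand{\Sig}{\op{Sig}}
\newcommand{\Ver}{\op{Ver}}
\newcommand{\Enc}{\op{Enc}}
\newcommand{\Dec}{\op{Dec}}
\newcommand{\Hash}{\op{H}}
\newcommand{\Match}{\op{Match}}
\newcommand{\code}{\op{code}}
\newcommand{\core}{\op{core}}
\newcommand{\wrap}{\op{wrap}}
\newcommand{\bin}{\op{bin}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\pk}{\mathit{pk}}
\newcommand{\ek}{\mathit{ek}}
\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ded}{\twoheadrightarrow}

\title{Beyond Key Substitution: An Exact Symbolic Model for
Bounded-Session Reachability under Standard Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Key substitution is one of many behaviours that an unforgeable signature
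scheme may have and that the Dolev--Yao model ignores. We treat all such
behaviours at once. Given a protocol with a bounded number of sessions, we
ask whether there exist an EUF-CMA signature scheme, an IND-CCA public-key
encryption scheme and a collision-resistant hash function with which a
polynomial-time intruder reaches a given state with non-negligible
probability. Protocols may use negative tests, keys chosen by the intruder
and disclosed signing keys. Honest decryption keys must be used only to
decrypt. The primitives are stateless and perfectly correct, and the hash
function need not compress.

Assuming that unique signatures and IND-CCA encryption exist, we prove that
this question has an exact symbolic characterisation and is NP-complete. The
same holds when the signature scheme must also satisfy any combination of
three exclusive ownership properties and message binding. For each
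combination, a single secure implementation realises an attack on every
protocol that has one.
\end{abstract}

\section{Introduction}

Jackson, Cremers, Cohn-Gordon and Sasse~\cite{JCCS} summarise twenty years
of experience with signatures as follows:
\begin{quote}
``The standard definition of security for digital signatures---existential
unforgeability---does not ensure certain properties that protocol designers
might expect.''
\end{quote}
The best known of the missing properties is that a signature should identify
its key. Blake-Wilson and Menezes~\cite{BM} attacked the Station-to-Station
protocol by computing a new key under which an existing signature verifies.
Pornin and Stern~\cite{PS} named resistance to this operation
\emph{conservative exclusive ownership} (CEO), and studied a
\emph{destructive} variant (DEO) in which the message changes too. Further
properties have been added since~\cite{BUFF}.

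Chevalier and Kourjieh~\cite{CK} brought the two substitution attacks into
symbolic protocol analysis. They described each by an equational theory and
proved reachability decidable for a bounded number of sessions, with a method
that they later generalised~\cite{CK2}. Their stated aim was a symbolic model
that reflects as many of the exploitable imperfections of real primitives as
possible. Adding imperfections one by one cannot tell us when that aim has
been reached. We therefore ask the question directly: \emph{is a given
protocol secure with every scheme that meets the standard definition?}

\paragraph{Symbolic and computational analysis of protocols.}
In the Dolev--Yao model, insecurity for a bounded number of sessions is
NP-complete~\cite{RT}. Computational soundness theorems~\cite{CW,BMU}
transfer Dolev--Yao proofs to bit strings. They restrict the protocols, or
require more of the primitives than the standard definitions, as key
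substitution shows they must. Jackson \emph{et al.}~\cite{JCCS} give a
hierarchy of signature models for the Tamarin prover. In the most permissive
one the intruder chooses the outcome of verification, subject to constraints
drawn from the computational definition. To our knowledge no theorem
identifies the attacks of these models with the computational ones.

The closest line of work is that of Bana and Comon-Lundh~\cite{BC}, whose
symbolic intruder may do anything that does not contradict a list of
computationally sound axioms. Comon-Lundh, Cortier and Scerri~\cite{CCS}
decide the resulting reachability problem for a class of axioms, and
Koutsos~\cite{Kou} decides a sound but incomplete system for
indistinguishability. In that approach a proof gives computational security,
but a symbolic attack is a model of the chosen axioms and need not be
computational (see the discussion in~\cite{Kou}). For passive intruders,
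Micciancio~\cite{Mic} obtains a result of the kind we want: he decides whether
two acyclic expressions are indistinguishable for all secure encryption
schemes and pseudorandom generators. We know of no such result for active
intruders and signatures.

\paragraph{Contribution.}
We consider reachability in protocols with finitely many sessions, built from
nonces, pairs, signatures, public-key encryption and hashing. Signing keys are
ordinary data, and the intruder may supply keys of every kind. Honest
decryption keys are used only to decrypt. We define symbolic objects of
polynomial size, called \emph{diagrams}, and prove two statements. First,
every computational attack, with any secure choice of stateless and perfectly
correct primitives, yields a diagram. Second, if unique signatures and IND-CCA
encryption exist, every diagram yields secure primitives and an attack whose
probability is bounded below independently of the security parameter. Under
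this hypothesis the computational question is NP-complete
(Theorem~\ref{th:main}).

Both statements hold for any choice of additional requirements among CEO, DEO,
universal exclusive ownership and message binding. One can thus compute the
sets of these requirements that make a given protocol secure. The primitives
we construct are artificial. An attack on them shows that the stated
assumptions do not imply security, and need not apply to a deployed scheme.

We borrow from~\cite{BC,JCCS} the idea of leaving to the intruder whatever the
definitions leave open, and from~\cite{PS00} the technique of replaying an
attack with part of its randomness changed.

\paragraph{Outline.}
Section~\ref{sec:ex} gives an example and Section~\ref{sec:set} states the
problem. Diagrams are defined in Section~\ref{sec:model}. We extract a diagram
from an attack in Section~\ref{sec:sound}, and build an attack from a diagram
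in Section~\ref{sec:real}. The main theorem is proved in
Section~\ref{sec:dec}, and Section~\ref{sec:conc} discusses its limits.

\section{An example of attack}\label{sec:ex}

\paragraph{Presentation of the protocol.}
A device and a server share a secret enrolment code $N$. The device shows that
it knows the code by signing it. Suppose that its signing key is stolen before
it enrols, and that the code is not. The thief can enrol if it can complete
the following sequence, in which it chooses $x$:
\[
(\sk,\pk):=\SGen;\quad N:=\op{new};\quad \op{out}(\pk);\quad \op{out}(\sk);
\quad x:=\op{in};\quad \Ver(\pk,N,x)=1 .
\]
This is impossible in the Dolev--Yao model and in both theories
of~\cite{CK}, since the only accepted term contains $N$.

\paragraph{The attack.}
Take an unforgeable scheme in which each verification key has a single,
recognisable signing key. Modify verification so that it also accepts this
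signing key as a signature of any message. The scheme is still unforgeable,
and the thief succeeds by sending $x=\sk$.

Suppose now that the server keeps a copy of $\sk$, and tests $x=\Sig(\sk,N)$
instead of calling $\Ver$. Unforgeability appears to say nothing, since the
intruder holds the key. Yet no unforgeable scheme allows an attack. The
message $x$ is independent of $N$. If the test succeeds with probability
$\varepsilon$, then with probability at least $\varepsilon^2$ the signatures
computed for two independent codes both equal $x$. A forger can then request
a signature of the first code and present it for the second. An exact model
has to find the first attack and reject the second.

\section{Formal setting}\label{sec:set}

\subsection{Basic notions}

All algorithms are uniform and receive the security parameter $\eta$ in unary.
We write PPT for probabilistic polynomial time. A function is
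\emph{non-negligible} if it exceeds some inverse polynomial for infinitely
many $\eta$. We apply the same word to an event with such a probability.

A \emph{message} is a non-empty bit string. Bit strings are written in bold. A
\emph{constant} is a message that begins with $00$, and $\bot$ is a fixed
constant. A \emph{nonce} consists of $01$ followed by $\eta$ bits, which are
drawn uniformly. The \emph{pair} of two messages is
$\langle\bs u,\bs w\rangle=10\,1^{|\bs u|}\,0\,\bs u\,\bs w$. An \emph{atom}
is a message that is not a pair. We write $\code(\cdot)$ for an injective
encoding of finite data, computable and invertible in polynomial time.

\subsection{Cryptographic libraries}

\begin{definition}[Libraries]
A \emph{library} consists of stateless PPT algorithms $\SGen$, $\Sig$, $\Ver$,
$\EGen$, $\Enc$, $\Dec$ and $\Hash$, of which $\Ver$, $\Dec$ and $\Hash$ are
deterministic. They accept arbitrary messages as arguments. The key generators
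return two messages, $\Ver$ returns a bit, and the others return a message
($\bot$ reports a failed decryption). For all generated key pairs and all
$\bs m$, we require with probability one that
\[
\Ver(\bs{pk},\bs m,\Sig(\bs{sk},\bs m))=1,\qquad
\Dec(\bs{dk},\Enc(\bs{ek},\bs m))=\bs m .
\]
\end{definition}

A library is \emph{secure} if PPT adversaries have negligible success in the
three usual games.
\begin{description}
\item[EUF-CMA.] Given $\bs{pk}$ and a signing oracle, output $\bs m,\bs s$
such that $\Ver(\bs{pk},\bs m,\bs s)=1$ and $\bs m$ was not queried.
\item[IND-CCA.] Given $\bs{ek}$ and a decryption oracle, distinguish the
encryptions of two chosen messages of equal length. Once the challenge has
been issued it may not be queried.
\item[Collision resistance.] Output $\bs m\ne\bs m'$ with
$\Hash(\bs m)=\Hash(\bs m')$.
\end{description}
No length or format is imposed on outputs. In particular $\Hash$ need not
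compress or be one-way, and a signature may parse as a pair.

We also consider five optional properties. The first four are called S-CEO,
S-DEO, M-S-UEO and MBS in the literature following~\cite{BUFF}. Each says that
a PPT adversary has negligible probability of finding messages with
$\Ver(\bs k,\bs m,\bs s)=\Ver(\bs k',\bs m',\bs s)=1$ that satisfy a further
condition. For CEO and DEO, $\bs k$ is an honestly generated key, which the
adversary receives with a signing oracle.
\begin{description}
\item[CEO.] The condition is $\bs k\ne\bs k'$ and $\bs m=\bs m'$.
\item[DEO.] The condition is $\bs k\ne\bs k'$ and $\bs m\ne\bs m'$.
\item[UEO.] The condition is $\bs k\ne\bs k'$.
\item[MBS.] The condition is $\bs k=\bs k'$ and $\bs m\ne\bs m'$.
\end{description}
The fifth property, \textbf{TAG}, says that all outputs of $\SGen$, $\EGen$,
$\Sig$, $\Enc$ and $\Hash$ begin with $11$. It prevents their confusion with
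constants, nonces and pairs. From now on $\B$ is any subset of these five
properties. A library is \emph{$\B$-secure} if it is secure and has all the
properties in $\B$.

\begin{lemma}\label{lem:keys}
In a secure library, the largest probability with which a generated
$\bs{sk}$, $\bs{pk}$ or $\bs{ek}$ takes any one value is negligible.
\end{lemma}
\begin{proof}
If this probability is $\varepsilon$, an adversary that generates its own key
pair obtains the same component as the challenger with probability at least
$\varepsilon^2$. By correctness its own secret key then produces a forgery, or
decrypts the challenge.\qed
\end{proof}

If no secure library exists, every protocol is vacuously secure. Constructing
attacks therefore needs an existence assumption, and ours is the following.

\medskip\noindent\textbf{Hypothesis U.}
\emph{There exist an IND-CCA encryption scheme and an EUF-CMA signature
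scheme, both stateless, perfectly correct and for messages of arbitrary
length. The signature scheme is \emph{unique}: for every string used as a
verification key and every message, at most one signature is accepted.}
\medskip

\noindent
See~\cite{CS} and~\cite{MRV,Lys} for number-theoretic constructions of these
two primitives.

\subsection{Traces and reachability problems}\label{sec:traces}

\begin{definition}[Traces]
A \emph{trace} is a sequence of instructions, numbered from $1$ to $n$, in
which every variable is assigned once and before it is used. The instructions
are:
\begin{itemize}
\item $x:=\bs a$ for a constant $\bs a$, and $x:=\op{new}$, which draws a
nonce;
\item $(\sk_i,\pk_i):=\SGen$ and $\ek_i:=\EGen$, where $i$ is the number of
the instruction;
\item $p:=\langle a,b\rangle$ and $\langle a,b\rangle:=p$, the latter failing
on an atom;
\item $x:=\Sig(k,m)$, $x:=\Enc(k,m)$, $x:=\Dec(k,c)$ and $x:=\Hash(m)$;
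\item $x:=\Dec_i(c)$, which uses the decryption key generated with $\ek_i$;
\item $x:=\op{in}$ and $\op{out}(x)$;
\item the tests $x=y$, $x\ne y$, $\op{atom}(x)$, $\Ver(k,m,s)=1$ and
$\Ver(k,m,s)=0$.
\end{itemize}
\end{definition}

All arguments are arbitrary variables. An honest decryption key is stored in
no variable, so it can be used only through $\Dec_i$. Keys of dishonest agents
are inputs. Without loss of generality, key generations come first and there
is at least one of each kind.

An \emph{intruder} is a PPT algorithm that computes each input from the number
of the instruction, the earlier outputs and one random tape shared by all
inputs. The execution \emph{completes} if no test or unpairing fails. For a
fixed trace, library and intruder, all values have length polynomial in
$\eta$.

\begin{quote}
\underline{\textbf{Computational $\B$-Reachability Problem}}\\[2pt]
\textbf{Input:} A trace.\\
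\textbf{Output:} \textsc{Sat} iff, for some $\B$-secure library and some
intruder, its execution completes with non-negligible probability.
\end{quote}

A \emph{protocol with a bounded number of sessions} consists of initial
assignments followed by finitely many parallel roles. Each role is a finite
tree of instructions, which branches on tests and on whether a message is a
pair. The intruder chooses the interleaving and sees the branches taken. The
attack states are given by a Boolean combination of positions reached and
equalities between variables. This covers authentication, and secrecy in the
sense that the intruder cannot compute a value.

Each way of reaching an attack state is a trace of polynomial length, which
can be guessed in polynomial time. There are finitely many such traces. If an
intruder attacks the protocol, it follows one of them with non-negligible
probability. Supplying it with the branch outcomes that this trace prescribes
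gives an intruder against the trace. The converse is immediate, so it suffices
to study traces.

\section{Symbolic model for secure libraries}\label{sec:model}

A diagram records which variables are equal, and which secrets are needed to
compute each of them.

\subsection{Equalities between variables}

Fix a trace and an equivalence relation on its variables. Its classes are
called \emph{nodes}, and we read instructions as acting on nodes. We use the
following vocabulary.
\begin{itemize}
\item An instruction $\Sig(k,m)$ is \emph{honest for $i$} if $k$ is the node
$\sk_i$. An instruction $\Enc(k,m)$ is \emph{honest for $i$} if $k$ is the
node $\ek_i$.
\item An instruction $\Dec_i(c)$ is an \emph{opening} if $c$ is the result of
an earlier encryption that is honest for $i$.
\item The \emph{accepted triples} are the $(k,m,s)$ that occur in a test
$\Ver(k,m,s)=1$, and the $(\pk_i,m,s)$ for the honest instructions
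$s:=\Sig(\sk_i,m)$.
\item If $p:=\langle a,b\rangle$ or $\langle a,b\rangle:=p$ occurs, then $p$
is a \emph{pair node} with \emph{children} $a,b$. The other nodes are
\emph{leaves}. A leaf that is assigned neither a constant nor a nonce is a
\emph{capsule}.
\end{itemize}

\begin{definition}[Coherence]
The equivalence is \emph{coherent} if:
\begin{description}
\item[(C1)] It satisfies the tests $x=y$ and $x\ne y$. No test
$\Ver(k,m,s)=0$ concerns an accepted triple.
\item[(C2)] Each of the maps $i\mapsto\sk_i$, $i\mapsto\pk_i$ and
$i\mapsto\ek_i$ is injective. Two assignments of constants have the same node
iff the constants are equal.
\item[(C3)] Two pairing or unpairing instructions have the same pair node iff
they have the same ordered children. The child relation is acyclic. Constants,
nonces and arguments of $\op{atom}$ are leaves.
\item[(C4)] Two instructions that apply the same operation among $\Hash$,
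$\Dec$ and $\Dec_i$ to the same nodes have the same result. Two instructions
$\Hash$ with the same result have the same argument.
\item[(C5)] If $c:=\Enc(\ek_i,m)$ and $x:=\Dec_i(c)$ both occur, then $x$ is
the node $m$.
\end{description}
\end{definition}

\subsection{Deduction rules and diagrams}

We name secrets by formal symbols called \emph{sources}. There is a
\emph{random source} $\alpha_j$ for each instruction $j$ that draws a nonce,
generates keys or is an honest encryption. For each instruction $i$ that calls
$\SGen$, there is also a source $\sigma_i$, which stands for the signing key,
and a source $(i,m)$ for every node $m$, which stands for a signature of $m$.
For a set $X$ of sources, let
\[
\overline X=X\cup\{(i,m)\mid \sigma_i\in X,\ m\text{ a node}\}.
\]

Figure~\ref{fig:rules} associates rules $S\ded v$ with the instructions. Here
$S$ is a tuple of nodes, and each rule \emph{introduces} a set $X$ of sources.
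The plaintext is not a premise of an honest encryption, and an opening has no
rule.

\begin{figure}[htbp]
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Instruction number }j&\text{Rules}&\text{Introduces}\\\hline
x:=\bs a&\ded x&\emptyset\\
x:=\op{new}&\ded x&\{\alpha_j\}\\
(\sk_j,\pk_j):=\SGen&\ded\pk_j&\{\alpha_j\}\\
&\ded\sk_j&\{\alpha_j,\sigma_j\}\\
\ek_j:=\EGen&\ded\ek_j&\{\alpha_j\}\\
p:=\langle a,b\rangle\text{ or }\langle a,b\rangle:=p
 &a,b\ded p;\ \ p\ded a;\ \ p\ded b&\emptyset\\
x:=\op{in}&\text{earlier outputs}\ded x&\emptyset\\
\text{honest }s:=\Sig(\sk_i,m)&\pk_i,m\ded s&\{(i,m)\}\\
\text{honest }c:=\Enc(\ek_i,m)&\ek_i\ded c&\{\alpha_j\}\\
x:=\Dec_i(c),\text{ not an opening}&\ek_i,c\ded x&\emptyset\\
\Dec,\ \Hash,\text{ other }\Sig\text{ or }\Enc
 &\text{arguments}\ded\text{result}&\emptyset
\end{array}
\]
\caption{Deduction rules of a trace.}\label{fig:rules}
\end{figure}

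A \emph{labelling} gives a set $T(v)$ of sources to each leaf $v$. It extends
to pair nodes by taking the union over the children, and to tuples of nodes by
union. We write $R(v)$ for the set of random sources in $T(v)$.

\begin{definition}[Diagrams]
A \emph{$\B$-diagram} is a coherent equivalence with a labelling such that:
\begin{description}
\item[(L1)] If $S\ded v$ introduces $X$, then
$T(v)\subseteq\overline{T(S)\cup X}$.
\item[(L2)] If $S\ded v$ introduces $X$ and is not the rule of an honest
signature, then $X\subseteq T(v)$.
\item[(L3)] If $\sigma_i\in T(v)$ then $\alpha_i\in T(v)$. If $(i,m)\in T(v)$
then $\{\alpha_i\}\cup R(m)\subseteq T(v)$.
\item[(L4)] If $(\pk_i,m,s)$ is accepted, then $\sigma_i\in T(m,s)$ or
$(i,m)\in T(s)$.
\item[(L5)] If $h:=\Hash(m)$ occurs, then $R(m)\subseteq T(h)$.
\item[(L6)] The condition below holds for each property in $\B$.
\begin{itemize}
\item CEO (resp.\ DEO): if $(\pk_i,m,s)$ and $(k',m',s)$ are accepted, with
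$k'\ne\pk_i$ and $m'=m$ (resp.\ $m'\ne m$), then $\sigma_i\in T(m,s,k',m')$.
\item UEO: among accepted triples $(k,m,s)$, the node $s$ determines $k$, and
$R(k)\subseteq T(s)$.
\item MBS: among accepted triples $(k,m,s)$, the nodes $k,s$ determine $m$,
and $R(m)\subseteq T(k,s)$.
\item TAG: all results of $\SGen$, $\EGen$, $\Sig$, $\Enc$ and $\Hash$ are
capsules.
\end{itemize}
\end{description}
\end{definition}

By (L1) and (L2), constants have the empty label. A nonce or public key created
by instruction $j$ has the label $\{\alpha_j\}$.

\begin{example}
Consider Section~\ref{sec:ex}, and write $\alpha_N$ for the source of $N$. The
first trace has a diagram in which all variables are distinct and
$T(x)=T(\sk)=\{\alpha_1,\sigma_1\}$. It satisfies the conditions for CEO, DEO,
UEO and TAG. In every diagram $\alpha_N\notin T(\pk,x)$ by (L1), so no diagram
satisfies the condition for MBS.

In the second trace, $x$ is both an input and an honest signature of $N$.
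These two rules give $\alpha_N\notin T(x)$ and $\sigma_1\notin T(x)$. Then
(L4) gives $(1,N)\in T(x)$, which contradicts (L3). There is no diagram.
\end{example}

\section{Extraction of a diagram}\label{sec:sound}

\begin{proposition}\label{prop:sound}
If a trace completes with non-negligible probability for some $\B$-secure
library and some intruder, then it has a $\B$-diagram.
\end{proposition}

This section proves the proposition, without using Hypothesis~U. The trace,
the library and the intruder are fixed throughout.

\subsection{The ideal execution}

There are finitely many equivalences on the variables. Choose one for which
the following event $E$ is non-negligible: the execution completes, and two
variables have equal values exactly when they are equivalent. On $E$, each
node $v$ has a value $\bs v$, and $\Ver$ accepts the values of every accepted
triple.

This equivalence is coherent. The injectivity in (C2) follows from
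Lemma~\ref{lem:keys}, and the last clause of (C4) from collision resistance.
The other clauses hold as soon as $E$ occurs at all, by correctness,
determinism and the format of messages. For the child relation, note that a
pair is longer than its components. In the same way, if UEO, MBS or TAG is in
$\B$, the corresponding part of (L6) that does not mention $T$ holds.

The \emph{ideal execution} differs from the real one in three ways.
\begin{enumerate}
\item It stops as soon as the equalities between assigned variables disagree
with the equivalence.
\item An opening copies the value of the plaintext variable of a corresponding
earlier encryption.
\item An honest encryption of $\bs m$ encrypts $0^{|\bs m|}$ instead.
\end{enumerate}
The first two changes do not affect the probability of $E$, by correctness.
After them, the decryption key of $\ek_i$ is never applied to the result of an
earlier encryption that is honest for $i$.

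We now use the multi-user form of IND-CCA, which follows from the single-user
form~\cite{BBM}. The adversary has, for each of several keys, a left-or-right
encryption oracle on messages of equal length, and a decryption oracle that
refuses only the earlier answers of that encryption oracle. It cannot
distinguish the case where all left messages are encrypted from the case where
all right messages are. Such an adversary can run the execution and observe
$E$, so the third change has a negligible effect. From now on $E$ and the
values of nodes refer to the ideal execution, where $E$ is still
non-negligible.

\subsection{Worlds and predictors}

A \emph{world} $W$ consists of the following independent random data.
\begin{itemize}
\item The coins of each nonce and each key generation.
\item For each honest signature instruction, a table with independent coins
for every message. For each honest encryption instruction, a table with
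independent coins for every length.
\item The \emph{public coins}: those of the intruder and of the other
instructions, and finitely many auxiliary random functions.
\end{itemize}
A world determines the ideal execution. An efficient algorithm can simulate a
world by sampling table entries when they are needed.

A \emph{predictor} is a deterministic polynomial-time algorithm that reads
public coins and makes queries to $W$. It may ask for a nonce, or for a key
$\pk_i$, $\sk_i$ or $\ek_i$. It may ask for the true decryption of any message
under key $i$. It may ask an honest signature instruction to sign any message,
and an honest encryption instruction to encrypt any $0^l$. These last two
queries use the key of the instruction and the coins in its table. For each
source $\beta$ we single out the \emph{$\beta$-queries}.
\begin{itemize}
\item If $j$ is a nonce or an honest encryption, the $\alpha_j$-queries are the
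queries to that instruction. The \emph{coins of $\alpha_j$} are its coins or
its table.
\item If $i$ is a key generation, the $\alpha_i$-queries are all queries that
return or use one of its keys. The \emph{coins of $\alpha_i$} are its coins
and the tables of all instructions honest for $i$.
\item The only $\sigma_i$-query is the request for $\sk_i$.
\item In a world of $E$, the $(i,m)$-queries are the request for $\sk_i$ and
the requests to sign the value $\bs m$ with key $i$.
\end{itemize}
For a random source $\alpha$, only the answers to $\alpha$-queries depend on
the coins of $\alpha$.

Let $F\subseteq E$ be an event, given for each $\eta$ and not necessarily
efficiently decidable. A node $v$ is \emph{$\beta$-free on $F$} if some
predictor outputs $\bs v$, and makes no $\beta$-query, in every world of $F$.
Choose the number of auxiliary functions and a non-negligible $F\subseteq E$
so as to maximise the number of pairs $(v,\beta)$ with this property. This is
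possible because there are finitely many pairs. We now say simply that $v$ is
\emph{$\beta$-free}. Predictors remain correct on subevents, so maximality
gives the following principle.
\begin{description}
\item[(M)] If $v$ is $\beta$-free on a non-negligible subevent of $F$,
possibly after adding new auxiliary functions, then $v$ is $\beta$-free.
\end{description}
In particular a predictor may make a guess among polynomially many
possibilities. It takes the guess from a new auxiliary function, and we
restrict to the subevent on which the guess is right.

\paragraph{Resampling.}
Let $\alpha$ be a random source. Let $W'$ be $W$ with the coins of $\alpha$
replaced by fresh ones, taken from a new auxiliary function. Let $F_\alpha$ be
the event that both $W$ and $W'$ lie in $F$. Given all the other coins, the two
worlds are independent and identically distributed. By Jensen's inequality
$\Pr[F_\alpha]\ge\Pr[F]^2$, so $F_\alpha$ is non-negligible. We use two facts.
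\begin{description}
\item[(R1)] On $F_\alpha$, an $\alpha$-free node has the same value in $W$ and
$W'$. Indeed its predictor runs identically in the two worlds.
\item[(R2)] A predictor for $W$ can simulate access to $W'$ without making an
$\alpha$-query. It answers $\alpha$-queries from the fresh coins and forwards
the others. The only further query it needs is the public encryption key, when
$\alpha$ belongs to an honest encryption.
\end{description}

\subsection{Properties of free nodes}

\begin{lemma}\label{lem:intro}
Suppose that $S\ded v$ introduces $X$ and is not the rule of an honest
signature. If $\beta\in X$, then $v$ is not $\beta$-free.
\end{lemma}
\begin{proof}
Suppose there is a predictor, and make it halt before any $\beta$-query. If $v$
is a nonce or a key and $\beta$ is random, its output is independent of the
generated value. By Lemma~\ref{lem:keys}, or the length of nonces, it is right
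with negligible probability. If $\beta=\sigma_i$, a forger can run the
predictor, using its challenge key and signing oracle for key $i$ and sampling
everything else. It answers repeated queries consistently. On $F$ it obtains
the signing key, and signs a new message.

There remains an encryption $j$ that is honest for $i$, with $\beta=\alpha_j$.
An IND-CCA adversary against key $i$ runs the predictor and obtains $\bs c$. It
has $\bs c$ decrypted, say to $\bs u$. It then submits $\bs u$ and its bitwise
complement, and outputs $1$ iff the challenge equals $\bs c$. It outputs $0$ if
the predictor halted early. When the complement is encrypted it never outputs
$1$, by correctness. When $\bs u$ is encrypted, we may take the coins of the
challenge to be the entry for $|\bs u|$ in the table of $j$, which has not been
used. On $F$ we have $\bs u=0^{|\bs u|}$ and the challenge equals $\bs c$. The
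advantage is thus at least $\Pr[F]$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:rule}
Suppose that $S\ded v$ introduces $X$ and that $\beta\notin\overline X$. If all
nodes of $S$ are $\beta$-free, then so is $v$.
\end{lemma}
\begin{proof}
Run the predictors for $S$, then compute $\bs v$ as the rule indicates. For an
input this means running the intruder on the earlier outputs. For an honest
encryption, first guess the length of the plaintext. The last step uses public
coins and at most one query, which we claim is not a $\beta$-query.

A request for a nonce or a key is a $\beta$-query only for
$\beta\in\overline X$. A rule that signs, encrypts or decrypts with key $i$
through a query has $\pk_i$ or $\ek_i$ as a premise, so $\beta\ne\alpha_i$ by
Lemma~\ref{lem:intro}. The only other source concerned by an encryption query
is the one in $X$. The same is true of a signature query, since distinct nodes
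have distinct values on $E$. We conclude by (M).\qed
\end{proof}

The next lemma generalises the second argument of Section~\ref{sec:ex}.

\begin{lemma}\label{lem:fork}
Let $v$ be $\sigma_i$-free. If there is a random source $\alpha$ such that $v$
is $\alpha$-free and $m$ is not, then $v$ is $(i,m)$-free.
\end{lemma}
\begin{proof}
Resample $\alpha$. Let $Q$ be the predictor that runs the $\sigma_i$-free
predictor of $v$ in $W'$. By (R1) and (R2), on $F_\alpha$ it outputs the value
of $v$ in $W$, and makes neither an $\alpha$-query nor a $\sigma_i$-query to
$W$.

Let $G\subseteq F_\alpha$ be the event that $Q$ asks $W$ to sign the value that
$m$ has in $W$. On $G$ we can find this value without an $\alpha$-query, by
running $Q$ and guessing which query contains it. Since $m$ is not
$\alpha$-free, (M) shows that $G$ is negligible. On the non-negligible event
$F_\alpha\setminus G$, the predictor $Q$ makes no $(i,m)$-query. We apply (M)
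again.\qed
\end{proof}

\begin{lemma}\label{lem:forge}
If $(\pk_i,m,s)$ is accepted and $m$ is $\sigma_i$-free, then $s$ is not
$(i,m)$-free.
\end{lemma}
\begin{proof}
We first show that $m$ is $(i,m)$-free. Run its $\sigma_i$-free predictor, and
guess whether and when it first asks for a signature of $\bs m$ with key $i$.
If it does, stop just before that query and output the message. Otherwise
output the result. Then (M) applies.

Suppose that $s$ is also $(i,m)$-free. A forger against key $i$ runs both
predictors as in Lemma~\ref{lem:intro}. On $F$ it obtains a valid signature
$\bs s$ of $\bs m$ without querying $\bs m$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:bind}
Let $\alpha$ be a random source.
\begin{enumerate}
\item If $h:=\Hash(m)$ occurs and $h$ is $\alpha$-free, then so is $m$.
\item If $\op{UEO}\in\B$, $(k,m,s)$ is accepted and $s$ is $\alpha$-free, then
so is $k$.
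\item If $\op{MBS}\in\B$, $(k,m,s)$ is accepted and $k,s$ are $\alpha$-free,
then so is $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Resample $\alpha$. In the first case, by (R1), $h$ has the same value in both
worlds on $F_\alpha$. If the two values of $m$ differ, they form a collision. A
PPT algorithm can sample the two executions, so this happens with negligible
probability. On the rest of $F_\alpha$, we obtain the value of $m$ in $W$ by
running the ideal execution in $W'$. By (R2) and (M), $m$ is $\alpha$-free.

The other cases are the same. Two different values of $k$ would win the UEO
game, and two different values of $m$ would win the MBS game.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:sound}]
The definition of queries gives, for every node,
\begin{equation}\label{eq:chain}
\alpha_i\text{-free}\ \Longrightarrow\ (i,m)\text{-free}\ \Longrightarrow\
\sigma_i\text{-free}.
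\end{equation}
For a leaf $v$, put in $T(v)$ every random source and every $\sigma_i$ for
which $v$ is not free. Put $(i,m)$ in $T(v)$ if $v$ is $\sigma_i$-free but not
$(i,m)$-free. Then
\begin{equation}\label{eq:label}
\overline{T(v)}=\{\beta\mid v\text{ is not }\beta\text{-free}\}
\end{equation}
for leaves, by~\eqref{eq:chain}. By Lemma~\ref{lem:rule}, a pair node is
$\beta$-free iff both children are. Since $X\mapsto\overline X$ commutes with
unions, \eqref{eq:label} holds for all nodes.

Given~\eqref{eq:label}, Lemmas~\ref{lem:rule} and~\ref{lem:intro} yield (L1)
and (L2). Condition (L3) holds for leaves by~\eqref{eq:chain} and
Lemma~\ref{lem:fork}, and is preserved by unions. Lemma~\ref{lem:forge} yields
(L4). Lemma~\ref{lem:bind} yields (L5) and the inclusions for UEO and MBS in
(L6). Finally, suppose that the condition for CEO or DEO fails. Then
$m,s,k',m'$ are all $\sigma_i$-free. An adversary against key $i$ can run their
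predictors, and it wins the corresponding game on $F$. So that property is not
in $\B$.\qed
\end{proof}

\section{Realisation of a diagram}\label{sec:real}

\begin{proposition}\label{prop:real}
Assume Hypothesis~U. Let $\Delta$ be a $\B$-diagram of a trace with $n$
instructions. There are a $\B$-secure library $\Lambda_\Delta$ and an intruder
with which the trace completes with probability at least $(2n)^{-n}$, for every
$\eta\ge\lceil\log_2n\rceil$.
\end{proposition}

The idea is to let each message display the name of its node, together with one
token for each source in its label. A stateless algorithm can then tell from
its arguments which rule of $\Delta$ to apply.

\subsection{Construction}

We give the subscript $0$ to the algorithms provided by Hypothesis~U.

\begin{lemma}\label{lem:match}
We may assume that $\Sig_0$ is deterministic, and that there is a
polynomial-time predicate $\Match(\bs{vk},\bs z)$ with the following
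properties. It holds when $(\bs z,\bs{vk})$ is generated by $\SGen_0$. For every
string $\bs{vk}$, it holds for at most one $\bs z$.
\end{lemma}
\begin{proof}
By uniqueness and perfect correctness, fixing the coins of $\Sig_0$ does not
change the signatures made with generated keys. We use the Goldreich--Levin
theorem~\cite{GL}: if $(\bs x,\bs y)$ can be sampled efficiently and $\bs x$ is
hard to compute from $\bs y$, then the inner product $\bs x\cdot\bs r$ modulo
$2$ is indistinguishable from a random bit, given $\bs y$ and a uniform $\bs r$.

Pad signing keys, and signatures of the message $0$, injectively to fixed
polynomial lengths. For each bit $b$ of the signing key, generate a fresh key
pair, with verification key $\bs y$, and let $\bs x$ be its padded signature of
$0$. Append $(\bs y,\bs r,b\oplus\bs x\cdot\bs r)$ to the verification key. The
new signing key is the new verification key together with all the strings
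$\bs x$. The old signing key can be recovered from it.

The predicate $\Match$ checks this format and verifies each $\bs x$. Uniqueness
of signatures makes $\bs z$ unique. Verification ignores the appended triples,
so signatures remain unique. Each $\bs x$ is hard to compute from $\bs y$ by
unforgeability. A hybrid argument therefore replaces the masked bits by random
ones, after which the triples can be sampled without the signing key. So the
new scheme is EUF-CMA.\qed
\end{proof}

\paragraph{Tokens and renderings.}
Let $\ell=\lceil\log_2n\rceil$. For $1\le j\le2^\ell$, let $\bin(j)$ be the
$\ell$-bit expansion of $j-1$. An \emph{assignment} $\tau$ maps sources to
strings, called \emph{tokens}. It is \emph{valid} on $T(v)$ if it is defined
there and the following conditions hold for the sources in $T(v)$.
\begin{itemize}
\item If $j$ draws a nonce, $\tau(\alpha_j)$ is a nonce that begins with
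$01\,\bin(j)$.
\item For $\sigma_i$, the predicate $\Match(\tau(\alpha_i),\tau(\sigma_i))$
holds.
\item For $(i,m)$, we have
$\Ver_0\bigl(\tau(\alpha_i),\,1\,\code(m,\tau|_{R(m)}),\,\tau(i,m)\bigr)=1$.
\end{itemize}
By (L3) these conditions involve only tokens of $T(v)$. For valid $\tau$, the
\emph{rendering} of $v$ is
\[
[v]_\tau=\begin{cases}
\bs a&\text{if $v$ is assigned the constant $\bs a$,}\\
\tau(\alpha_j)&\text{if $v$ is the nonce drawn by $j$,}\\
\langle[a]_\tau,[b]_\tau\rangle&\text{if $v$ has children $a,b$,}\\
110\,\code(v,\tau|_{T(v)})&\text{if $v$ is a capsule.}
\end{cases}
\]
This is well defined by (C2), (C3) and the labels of constants and nonces. A
tuple of messages \emph{renders} a tuple of nodes if its components are their
renderings under a single assignment. No rendering begins with $111$.

\begin{lemma}\label{lem:read}
\begin{enumerate}
\item A message renders at most one node $v$, and then it determines
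$\tau|_{T(v)}$. These can be found in polynomial time.
\item If $\tau$ and $\tau'$ are valid on $T(v)$ and agree on $R(v)$, then
$[v]_\tau=[v]_{\tau'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The four kinds of rendering have different prefixes. The rendering of a leaf
displays its node and its tokens. For a pair, decode the two components
recursively and check that their tokens agree. By (C3) the children determine
the pair node, whose label is the union of theirs. This proves the first claim.

For the second, each token of a source $\sigma_i$ or $(i,m)$ in $T(v)$ is the
only string that satisfies its validity condition. By (L3), that condition
depends only on the tokens of $R(v)$.\qed
\end{proof}

Let $\core(\bs m)=1\,\code(m,\tau|_{R(m)})$ if $\bs m=[m]_\tau$, and
$\core(\bs m)=0\,\bs m$ if $\bs m$ renders no node. By Lemma~\ref{lem:read},
$\core$ is efficiently computable and injective.

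\paragraph{Playing a rule.}
Let $S\ded v$ introduce $X$. To \emph{play} this rule on a tuple of messages,
with given tokens for $X$, proceed as follows.
\begin{enumerate}
\item Fail unless the tuple renders $S$. Let $\tau$ be its assignment on
$T(S)$.
\item Add the given tokens for those sources of $X$ that have none yet.
\item For each $(i,m)\in T(v)$ that still has no token, set
$\tau(i,m)=\Sig_0(\tau(\sigma_i),1\,\code(m,\tau|_{R(m)}))$.
\item Return $[v]_\tau$ if $\tau$ is valid on $T(v)$, and fail otherwise.
\end{enumerate}
By (L1), after the second step the only sources of $T(v)$ that can lack a token
are the $(i,m)$ for which $\sigma_i$ has one. By (L3), the tokens of $R(m)$ are
then present too. So the third step is well defined. When a play succeeds, its
arguments and its result are rendered under one assignment.

\paragraph{The library $\Lambda_\Delta$.}
Each randomised algorithm starts by drawing an index $j$ uniformly from
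$\{1,\dots,2^\ell\}$. A key generator takes $i=j$ if instruction $j$ calls that
generator, and otherwise takes for $i$ the first instruction that does.

\begin{description}
\item[$\SGen$.] Draw $(\bs z,\bs{vk})$ from $\SGen_0$. Play the two rules of
$i$ with the tokens $\alpha_i\mapsto\bs{vk}$ and $\sigma_i\mapsto\bs z$. Both
plays succeed, by correctness.

\item[$\Sig(\bs k,\bs m)$.] Suppose that $\bs k=[\sk_i]_\tau$ for some $i$. Let
$\bs p=[\pk_i]_\tau$ and $\bs t=\Sig_0(\tau(\sigma_i),\core(\bs m))$. If $j$ is
a signature honest for $i$, play its rule on $(\bs p,\bs m)$ with the token
$\bs t$. If it is not, or the play fails, return
$111\,\code(\bs p,\bs m,\bs t)$.

Suppose that $\bs k$ renders no $\sk_i$. If $j$ is a signature that is not
honest, play its rule on $(\bs k,\bs m)$. If it is not such a signature, or the
play fails, return $111$.

\item[$\Ver(\bs k,\bs m,\bs s)$.] Return $1$ in exactly two cases:
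\begin{itemize}
\item[(a)] $(\bs k,\bs m,\bs s)$ renders an accepted triple;
\item[(b)] $\bs k=[\pk_i]_\tau$ and $\bs s=111\,\code(\bs k,\bs m,\bs t)$, with
$\Ver_0(\tau(\alpha_i),\core(\bs m),\bs t)=1$.
\end{itemize}

\item[$\Hash(\bs m)$.] If $\bs m$ renders the argument of an instruction
$\Hash$, play its rule. If it does not, or the play fails, return $111\,\bs m$.

\item[$\EGen$.] Draw $(\bs d,\bs e)$ from $\EGen_0$. The public key is the
rendering of $\ek_i$ with the token $\bs e$. The secret key is
$111\,\code(i,\bs e,\bs d)$.
\end{description}

For a rendering $\bs k$ of $\ek_i$, we define a map $\wrap_{\bs k}(j,\bs g)$. If
$j$ is an encryption honest for $i$, it plays the rule of $j$ on $\bs k$ with
the token $\bs g$. Otherwise it returns $111\,\code(j,\bs g)$. In the first case
the result node $c$ satisfies $\alpha_j\in T(c)\subseteq\{\alpha_i,\alpha_j\}$.
So the play succeeds, and its result displays $j$ and $\bs g$. Hence
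$\wrap_{\bs k}$ is injective, and its image can be recognised and inverted
efficiently.

\begin{description}
\item[$\Enc(\bs k,\bs m)$.] If $\bs k$ renders some $\ek_i$ with the token
$\bs e$, return $\wrap_{\bs k}(j,\Enc_0(\bs e,\bin(j)\,\bs m))$. Otherwise, if
$j$ is an encryption that is not honest, play its rule on $(\bs k,\bs m)$. In
all remaining cases, including failure, return $111$.

\item[$\Dec(\bs w,\bs c)$.] Suppose that $\bs w=111\,\code(i,\bs e,\bs d)$,
where $i$ calls $\EGen$. Let $\bs k$ be the rendering of $\ek_i$ with the token
$\bs e$. If $\bs c=\wrap_{\bs k}(j,\bs g)$, return $\bs m$ when
$\Dec_0(\bs d,\bs g)=\bin(j)\,\bs m$ for a message $\bs m$, and $\bot$
otherwise. If $\bs c$ is not in the image of $\wrap_{\bs k}$, play the rule of
a non-opening instruction $\Dec_i$ whose premises $(\bs k,\bs c)$ renders.

For any other $\bs w$, play the rule of an instruction $\Dec$ whose premises
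$(\bs w,\bs c)$ renders. Whenever there is no suitable rule or the play fails,
return $\bot$.
\end{description}
By (C4), the rule played by $\Hash$ or $\Dec$ is unique. Playing is
deterministic, so these two algorithms are too.

\subsection{Properties of the constructed library}

\begin{lemma}[Security]\label{lem:secure}
$\Lambda_\Delta$ is a $\B$-secure library.
\end{lemma}
\begin{proof}
\emph{Correctness.} A signature made with a generated key is accepted by (a) if
it results from a play, and by (b) otherwise. Decryption inverts
$\wrap_{\bs k}$ and then $\Enc_0$.

\emph{EUF-CMA.} Let the challenge key render $\pk_i$ with the token $\bs{vk}$.
A signing query $\bs m$ can be answered from $\bs{vk}$ and one query
$\core(\bs m)$ to the underlying scheme. It follows that, except with negligible
probability,
\begin{description}
\item[$(*)$] the adversary's output contains no token $\bs z$ with
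$\Match(\bs{vk},\bs z)$.
\end{description}
Indeed such a token is the underlying signing key. Now consider a forgery
$(\bs m,\bs s)$. In case (b), it contains a signature of $\core(\bs m)$ under
$\bs{vk}$. In case (a), the triple renders some accepted $(\pk_i,m,s)$ under an
assignment with $\tau(\alpha_i)=\bs{vk}$. By $(*)$ we have
$\sigma_i\notin T(m,s)$, so $(i,m)\in T(s)$ by (L4). The token $\tau(i,m)$ is
again a signature of $\core(\bs m)$ under $\bs{vk}$. Since $\core$ is injective,
$\core(\bs m)$ was not queried, and we have a forgery for the underlying scheme.

\emph{IND-CCA.} The reduction receives $\bs e$ and builds the public key
$\bs k$ from it. Given challenge messages $\bs m_0,\bs m_1$, it draws $j$,
submits $\bin(j)\,\bs m_0$ and $\bin(j)\,\bs m_1$, receives $\bs g^*$ and
returns $\wrap_{\bs k}(j,\bs g^*)$. A decryption query outside the image of
$\wrap_{\bs k}$ is answered without $\bs d$. A query $\wrap_{\bs k}(j',\bs g)$
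is answered with the decryption oracle, unless it follows the challenge and
$\bs g=\bs g^*$. In that case $j'\ne j$, and the correct answer is $\bot$. The
simulation is perfect.

\emph{Collision resistance.} We show that $\Hash$ is injective. Let
$\Hash(\bs m)=\Hash(\bs m')$. If this value begins with $111$, then
$\bs m=\bs m'$. Otherwise it renders a node $h$ and results from a play in both
cases. By (C4), $\bs m$ and $\bs m'$ render the same node $m$. By (L5) their
tokens agree on $R(m)$. Lemma~\ref{lem:read} gives $\bs m=\bs m'$.

\emph{Optional properties.} If TAG is in $\B$, every output concerned renders a
capsule or begins with $111$. For the other four, suppose that
$\Ver(\bs k,\bs m,\bs s)=\Ver(\bs k',\bs m',\bs s)=1$. If $\bs s$ begins with
$111$, both calls are in case (b), so $\bs k=\bs k'$ and $\bs m=\bs m'$.
Otherwise they render accepted triples $(k,m,s)$ and $(k',m',s)$, under
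assignments $\tau$ and $\tau'$ that agree on $T(s)$.
\begin{itemize}
\item For UEO, (L6) gives $k=k'$ and $R(k)\subseteq T(s)$. So $\bs k=\bs k'$ by
Lemma~\ref{lem:read}.
\item For MBS, let $\bs k=\bs k'$. Then $k=k'$ and the assignments agree on
$T(k,s)$. So $\bs m=\bs m'$ by (L6) and Lemma~\ref{lem:read}.
\item For CEO and DEO, we have $k=\pk_i$ and $\tau(\alpha_i)=\bs{vk}$, and we
may assume $(*)$. As above, $\sigma_i\notin T(m,s)$ and $(i,m)\in T(s)$. By
(L3), $\tau$ and $\tau'$ agree on $\{\alpha_i\}\cup R(m)$. In particular
$\tau'(\alpha_i)=\bs{vk}$, so $(*)$ also gives $\sigma_i\notin T(k',m')$. By
Lemma~\ref{lem:read}, $\bs k'=\bs k$ iff $k'=\pk_i$, and $\bs m'=\bs m$ iff
$m'=m$. A win would therefore contradict (L6).\qed
\end{itemize}
\end{proof}

\begin{lemma}[Attack]\label{lem:attack}
Let the intruder compute each input by playing its rule on the earlier outputs,
sending $\bot$ on failure. For $\eta\ge\ell$, the trace completes with
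$\Lambda_\Delta$ with probability at least $(2n)^{-n}$.
\end{lemma}
\begin{proof}
We first note that if $x$ is assigned by instruction $j$ and
$\alpha_{j'}\in T(x)$, then $j'\le j$. This follows by induction on $j$. An
opening assigns the node of an earlier variable, by (C5). Every other assignment
has a rule for $x$ whose premises are earlier variables, and we apply (L1).

Consider the event that every randomised library call draws its own instruction
number as its index, and that every nonce drawn by an instruction $j$ begins
with $01\,\bin(j)$. It has probability at least $2^{-\ell n}\ge(2n)^{-n}$. On
this event we build one assignment $\tau$ along the execution. The token of
$\alpha_j$ is the nonce, underlying public key or underlying ciphertext produced
by instruction $j$. The token of $\sigma_i$ is the underlying signing key. The
token of $(i,m)$ is $\Sig_0(\tau(\sigma_i),1\,\code(m,\tau|_{R(m)}))$, as soon
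as the tokens it mentions are defined. By the first paragraph and (L3), $\tau$
is valid on $T(x)$ once $x$ has been assigned.

We claim, by induction, that every variable $x$ receives $[x]_\tau$. This is
clear for constants, nonces, key generations, pairing and unpairing. By
Lemma~\ref{lem:read}, a key argument renders $\sk_i$ or $\ek_i$ exactly when it
is that node. Hence $\Sig$ and $\Enc$ play the rule of their own instruction.
So do $\Hash$, the intruder, and $\Dec$ with a key held in a variable, since
that key does not begin with $111$. Every token supplied to or computed by these
plays is the one given by $\tau$, so they return $[x]_\tau$.

An opening decrypts an earlier honest ciphertext, and returns $[x]_\tau$ by
correctness and (C5). Consider finally a non-opening $\Dec_i(c)$. By definition
$c$ is not the result of an earlier encryption honest for $i$. It is not the
result of a later one either, by (L2) and the first paragraph. So $[c]_\tau$ is
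outside the image of $\wrap_{\bs k}$, and the rule of the instruction is played.
This proves the claim.

Distinct nodes have distinct renderings, so the tests $=$ and $\ne$ succeed by
(C1). Leaves render as atoms, so the tests $\op{atom}$ succeed by (C3). On these
values case (b) of $\Ver$ never applies, and case (a) applies exactly to the
accepted triples. So the verification tests succeed by (C1).\qed
\end{proof}

Lemmas~\ref{lem:secure} and~\ref{lem:attack} prove
Proposition~\ref{prop:real}.

\section{Decidability of reachability}\label{sec:dec}

We can now state our main result.

\begin{theorem}\label{th:main}
Assume Hypothesis~U, and let
$\B\subseteq\{\op{CEO},\op{DEO},\op{UEO},\op{MBS},\op{TAG}\}$. There is a
$\B$-secure library $\Lambda^*_\B$ such that, for every trace with $n$
instructions, the following are equivalent.
\begin{enumerate}
\item For some $\B$-secure library and some intruder, the trace completes with
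non-negligible probability.
\item The trace has a $\B$-diagram.
\item For $\Lambda^*_\B$ and some intruder, the trace completes with probability
at least $(2n)^{-n}$ for all $\eta$ in an infinite arithmetic progression.
\end{enumerate}
The Computational $\B$-Reachability Problem is NP-complete, both for traces and
for the bounded-session protocols of Section~\ref{sec:traces}.
\end{theorem}

Propositions~\ref{prop:sound} and~\ref{prop:real} give the equivalence of 1 and
2, and 3 clearly implies 1. We finish the proof in three steps.

\subsection{First step: a single library for all traces}

Let $\Delta_0$ be the diagram of the trace made of one key generation of each
kind, with three distinct nodes, each labelled by the sources that its rule
introduces. It is a $\B$-diagram for every $\B$.

Given $\eta$, let $2^t$ be the largest power of two that divides it. Take the
binary string of rank $t$, in order of length and then lexicographically. If it
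describes a trace with a $\B$-diagram, let $\Delta(\eta)$ be that diagram.
Otherwise let $\Delta(\eta)=\Delta_0$. On the parameter $\eta$, the library
$\Lambda^*_\B$ runs $\Lambda_{\Delta(\eta)}$.

The algorithms and reductions of Section~\ref{sec:real} are uniform in $\Delta$.
They run in time polynomial in $\eta$, the length of their inputs and
$2^{|\Delta|}$, where $|\Delta|$ is the length of the description. The last
factor accounts for nested pairs. The reductions lose no factor depending on
$\Delta$ in their success probability. Since $|\Delta(\eta)|=O(\log\log\eta)$,
the proof of Lemma~\ref{lem:secure} shows that $\Lambda^*_\B$ is $\B$-secure.

A diagram whose description has rank $t$ is used whenever
$\eta\equiv2^t\pmod{2^{t+1}}$. By Lemma~\ref{lem:attack}, 2 implies 3.

\paragraph{Remark.}
The progression in 3 cannot be replaced by all large $\eta$. For a constant
$a$, the traces that test $\Ver(a,a,a)=1$ and $\Ver(a,a,a)=0$ both have
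diagrams. No library completes both at the same $\eta$.

\subsection{Second step: membership in NP}

A trace with $n$ instructions has at most $2n$ nodes, $O(n)$ rules and $O(n^2)$
sources. We guess an equivalence and a labelling, and check (C1)--(C5) and
(L1)--(L6) in polynomial time. For a protocol, we first guess a trace that leads
to an attack state.

\subsection{Third step: NP-hardness}

We reduce from graph 3-colouring. The trace generates a signing key pair, signs
three distinct constants and outputs the signatures. For each vertex $u$ it
inputs $x_u$ and $y_u$, and tests $\Ver(\pk,x_u,y_u)=1$. For each edge $uv$ it
tests $x_u\ne x_v$.

If the graph is 3-colourable, the intruder completes the trace with any library
by sending the colours and their signatures. A $\B$-secure library exists, for
instance $\Lambda_{\Delta_0}$. If the graph is not 3-colourable, then in every
completed execution some $x_u$ differs from the three constants, which gives a
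forgery. So the answer is \textsc{Sat} iff the graph is 3-colourable. This
completes the proof of Theorem~\ref{th:main}.\qed

\section{Conclusion}\label{sec:conc}

For the protocols considered here, and under Hypothesis~U, diagrams describe
exactly the attacks that the standard definitions allow. A newly discovered
behaviour of a secure library cannot break a protocol that has no diagram. When
a diagram exists, no proof of security from those definitions alone is possible.

The bound on sessions matters. Consider a server that keeps a nonce $N$ and, in
each session, branches on $\Ver(k,N,s)$ for inputs $k$ and $s$. By (L1) and
Proposition~\ref{prop:sound}, the intruder cannot compute $N$ with any fixed
number of sessions. With $\eta$ sessions it can, if the scheme has special keys
that each test one bit of the message. We leave open the disclosure of honest
decryption keys, symmetric encryption with transmitted keys, and
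indistinguishability properties.

\begin{thebibliography}{99}

\bibitem{BMU} M.~Backes, A.~Malik, D.~Unruh. Computational soundness without
protocol restrictions. ACM CCS 2012.

\bibitem{BC} G.~Bana, H.~Comon-Lundh. Towards unconditional soundness:
computationally complete symbolic attacker. POST 2012. IACR ePrint 2012/019.

\bibitem{BBM} M.~Bellare, A.~Boldyreva, S.~Micali. Public-key encryption in a
multi-user setting: security proofs and improvements. EUROCRYPT 2000.

\bibitem{BM} S.~Blake-Wilson, A.~Menezes. Unknown key-share attacks on the
Station-to-Station (STS) protocol. PKC 1999.

\bibitem{CK} Y.~Chevalier, M.~Kourjieh. Key substitution in the symbolic
analysis of cryptographic protocols (extended version). arXiv:0710.5674, 2007.

\bibitem{CK2} Y.~Chevalier, M.~Kourjieh. On the decidability of (ground)
reachability problems for cryptographic protocols (extended version).
arXiv:0906.1199, 2009.

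\bibitem{CCS} H.~Comon-Lundh, V.~Cortier, G.~Scerri. Tractable inference
systems: an extension with a deducibility predicate. CADE 2013.

\bibitem{CW} V.~Cortier, B.~Warinschi. Computationally sound, automated proofs
for security protocols. ESOP 2005.

\bibitem{CS} R.~Cramer, V.~Shoup. Design and analysis of practical public-key
encryption schemes secure against adaptive chosen ciphertext attack. SIAM J.
Comput. 33(1), 2003.

\bibitem{BUFF} C.~Cremers, S.~D\"uzl\"u, R.~Fiedler, M.~Fischlin, C.~Janson.
BUFFing signature schemes beyond unforgeability and the case of post-quantum
signatures. IEEE S\&P 2021. IACR ePrint 2020/1525.

\bibitem{GL} O.~Goldreich, L.~Levin. A hard-core predicate for all one-way
functions. STOC 1989.

\bibitem{JCCS} D.~Jackson, C.~Cremers, K.~Cohn-Gordon, R.~Sasse. Seems legit:
automated analysis of subtle attacks on protocols that use signatures. ACM CCS
2019. IACR ePrint 2019/779.

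\bibitem{Kou} A.~Koutsos. Deciding indistinguishability. arXiv:1811.06936, 2018.

\bibitem{Lys} A.~Lysyanskaya. Unique signatures and verifiable random functions
from the DH-DDH separation. CRYPTO 2002.

\bibitem{MRV} S.~Micali, M.~Rabin, S.~Vadhan. Verifiable random functions. FOCS
1999.

\bibitem{Mic} D.~Micciancio. Symbolic encryption with pseudorandom keys.
EUROCRYPT 2019.

\bibitem{PS00} D.~Pointcheval, J.~Stern. Security arguments for digital
signatures and blind signatures. J. Cryptology 13(3), 2000.

\bibitem{PS} T.~Pornin, J.~P.~Stern. Digital signatures do not guarantee
exclusive ownership. ACNS 2005.

\bibitem{RT} M.~Rusinowitch, M.~Turuani. Protocol insecurity with a finite
number of sessions and composed keys is NP-complete. Theoret. Comput. Sci. 299,
2003.

\end{thebibliography}
\end{document}
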